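\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\title{A Mountain-Pass Formula for the Depth of Residual Flows\\ in Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual flows are invertible generative models built from Lipschitz residual blocks. Kong and Chaudhuri showed that, for certain finite-dimensional kernels, $O(\log\frac1\delta)$ blocks shrink the squared maximum mean discrepancy (MMD) to a target by a factor $\delta$. We determine how far this can be improved. Under their assumptions, one translation makes the MMD zero. For standard kernels, which those assumptions exclude, we find the optimal depth for every target whose density is bounded below on a bounded Lipschitz support. With a Gaussian source and a Gaussian kernel it is
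\[
\left(\frac{h}{\log(3/2)}+o(1)\right)\frac{\log(1/\delta)}{\log\log(1/\delta)},
\]
where $h$ is the mountain-pass height of Siciak's extremal function between the components of the support. For a connected support the depth drops to $\Theta(\log\log\frac1\delta)$. We also prove matching bounds for polynomial and inverse multiquadric kernels.
\end{abstract}

\section{Introduction}\label{sec:intro}

A normalizing flow generates samples by passing a simple source distribution through an invertible map \citep{rezende2015}. In a residual flow, this map is a composition of blocks $\Id+f$, where each $f$ is a contraction \citep{behrmann2019,chen2019}. A block can stretch space only by a bounded factor, so depth is the resource that limits these models.

\citet{kong2021} measured this resource in the maximum mean discrepancy (MMD, \citealp{gretton2012}). They proved that $O(\log\frac1\delta)$ blocks with $\frac12$-Lipschitz $f$ multiply the squared MMD by at most $\delta$. Their result has no accompanying lower bound. It also needs a non-degeneracy condition that allows at most $d$ features on $\R^d$, which excludes Gaussian kernels and polynomial kernels of degree two or more. How many blocks does a given target really need?

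In this paper, we first answer the question under the assumptions of that logarithmic bound. A single block, which is a translation, makes the MMD zero (\textbf{Theorem} \ref{thm:one}). To see any effect of depth, one therefore needs richer kernels.

Our main results give the optimal depth for such kernels (\textbf{Theorems} \ref{thm:poly} and \ref{thm:analytic}). Let the source be Gaussian. Let the target have a density that is bounded below on its support $S$, the closure of a bounded Lipschitz open set in any dimension. The optimal depths are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\toprule
Kernel & $S$ connected & $S$ disconnected\\
\midrule
Polynomial of degree $k$, with $\delta=0$ & $\Theta(\log k)$ & $\left(\frac{h}{\log(3/2)}+o(1)\right)k$\\
Gaussian & $\Theta(\log\log\frac1\delta)$ & $\left(\frac{h}{\log(3/2)}+o(1)\right)\frac{\log(1/\delta)}{\log\log(1/\delta)}$\\
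Inverse multiquadric & $\Theta(\log\log\frac1\delta)$ & $\Theta(\log\frac1\delta)$\\
\bottomrule
\end{tabular}
\end{center}

The constant $h$ comes from potential theory. A polynomial of degree $k$ that is bounded by $1$ on $S$ can be as large as about $e^{kV(x)}$ at a point $x$, where $V$ is the extremal function of $S$. Think of $V$ as an altitude. Then $h$ is the least altitude that one must reach in order to travel between all components of $S$. It is an affine invariant of $S$. In particular, the leading term of the depth does not depend on the weights of the modes, the shape of the density, or the Gaussian bandwidth.

The reason for the formula is as follows. A flow of depth $N$ leaves mass of order at least $(2/3)^N$ on the way between the components. Polynomials of degree $k$ amplify this mass by about $e^{kh}$, so the moments can match only if $(3/2)^N$ is roughly $e^{kh}$ or more. The main difficulty is to show that this is the only significant cost. We do so by sending thin bridges over the lowest passes and arranging all the remaining mass with just $O(\log k)$ further blocks. A fixed-point argument then makes the moments match exactly.

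In summary, logarithmic depth is necessary for inverse multiquadric kernels when the support is disconnected. In every other case above it can be improved, and we determine by how much.

\section{Related Work}\label{sec:related}

The closest work is \citet{kong2021}, whose model and accuracy criterion we use. Later universality results cover stronger metrics. \citet{iske2026} show that bi-Lipschitz images of a Gaussian are dense in total variation, and \citet{alvarez2026} give criteria for universality of neural ODEs in Wasserstein distance and total variation. \citet{cheng2026} identify the least time in which a flow can approximate a given \emph{map} with a geodesic distance. These results do not determine the least depth needed for a given \emph{distribution} in MMD.

On the negative side, \citet{kong2020} prove depth lower bounds for restricted families of blocks. \citet{cornish2020} show that the bi-Lipschitz constant must diverge when the supports of the source and the target are not homeomorphic, and \citet{verine2021} give quantitative bounds in total variation. Gaussian isoperimetry forces a Lipschitz generator to put mass between separated modes \citep{tanielian2020,salmona2022}; see also \citet{tam2026} for bounds on averaged Jacobians. We use this isoperimetric idea. In total variation it gives a logarithmic lower bound on the depth, because the indicator of the gap is an admissible test function. The test functions of our kernels are analytic, and for the Gaussian kernel the logarithmic lower bound is false for all the targets we consider. Holes in a connected support also turn out not to affect the order of the depth.

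Our tools come from approximation theory. The function $V$ is due to \citet{siciak1962}; see \citet{klimek1991}. The estimates in \textbf{Lemma} \ref{lem:V}(a,b) are classical \citep{pawlucki1986}, and we include a short proof that uses a translation argument attributed to B{\l}ocki. Bounding the mass outside a support by squares of polynomials is the principle behind Christoffel functions \citep{lasserre2022}. Moment matching is a standard route to approximation under Gaussian smoothing \citep{ma2024}. Polygonal paths through a list of atoms have been used to build non-invertible generators \citep{yang2022}. The use of Brouwer's theorem on a space of polynomials to match moments exactly follows the work of \citet{bondarenko2013} on spherical designs.

To our knowledge, the mountain-pass formula, the construction that attains it, and the doubly logarithmic rate in MMD are new.

\section{Preliminaries}\label{sec:prelim}

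We write $\|\cdot\|$ for the Euclidean norm, $B(x,t)$ for an open ball, $F\#q$ for the image of $q$ under $F$, and $\gamma$ for the standard Gaussian distribution. The real polynomials on $\R^d$ of degree at most $k$ form the space $\cP_k$. We set $\|P\|_S=\max_S|P|$ and $\clip(t)=\min(1,\max(0,t))$.

\begin{definition}[MMD]
For a positive definite kernel $K$,
\[
\MMD(q,p)^2=\iint K(x,z)\,d(q-p)(x)\,d(q-p)(z).
\]
If $K(x,z)=\phi(x)^\top\phi(z)$ for a feature map $\phi:\R^d\to\R^{d_\phi}$, this equals $\|\E_q\phi-\E_p\phi\|^2$.
\end{definition}

\begin{definition}[Residual flows]
A block is a map $\Id+f$ on $\R^d$ with $\Lip(f)\le\frac12$. The compositions of $N$ blocks form the class $\cF_N$.
\end{definition}

Every $F\in\cF_N$ is a bijection with
\begin{equation}\label{eq:bilip}
\Lip(F)\le(3/2)^N,\qquad \Lip(F^{-1})\le2^N.
\end{equation}
Our main results concern the following targets.

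\begin{definition}[Regular targets]\label{def:regular}
A distribution $p$ with support $S$ is regular if the following hold.
\begin{enumerate}
\item[(i)] $S$ is the closure of $U=D_1\cup\dots\cup D_I$, where each $D_j$ is a bounded open set that is star-shaped with respect to a ball $B(o_j,r)\subset D_j$. That is, $D_j$ contains every segment from a point of $D_j$ to a point of this ball.
\item[(ii)] There are $c_0,\alpha>0$ with $p(B(x,t))\ge c_0t^\alpha$ for all $x\in S$ and $0<t\le1$.
\end{enumerate}
\end{definition}

Every bounded Lipschitz open set $U$ is a union as in (i) \citep[Section 1.1.9]{mazya2011}. For such a set, either $U$ is connected or $S$ is disconnected. Condition (ii) holds with $\alpha=d$ if $p$ has a density bounded below on $U$. It also allows singular parts and densities that vanish polynomially at the boundary.

\begin{problem}
Given a kernel $K$, a source $q$ and a target $p$, let $N_K(\delta)$ be the least $N$ for which some $F\in\cF_N$ satisfies
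\begin{equation}\label{eq:goal}
\MMD(F\#q,p)^2\le\delta\cdot\MMD(q,p)^2.
\end{equation}
How does $N_K(\delta)$ grow as $\delta\to0$? If $N_K(0)$ is finite, how does it depend on the kernel?
\end{problem}

In Sections \ref{sec:poly} and \ref{sec:analytic}, the source is $q=\gamma$ and the target $p$ is regular. Positive constants $c,C$ may change from line to line. They may depend on $d$, $p$ and other data that are held fixed, but never on the degree $k$ or on the accuracies $\delta$ and $\eta$.

\section{A One-Block Bound for Non-Degenerate Features}\label{sec:one}

In this section, we work under the assumptions of \citet{kong2021}. Let $J_\phi(z)\in\R^{d\times d_\phi}$ be the matrix whose columns are the gradients of the features. Both of their theorems assume that $J_\phi$ is Lipschitz and that
\begin{equation}\label{eq:nondeg}
\lambda_{\min}\big(J_\phi(z)^\top J_\phi(z)\big)\ge b>0\qquad\text{for all }z\in\R^d.
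\end{equation}
This is the form in which the proof of their Lemma 1 uses the singular value condition, and it forces $d_\phi\le d$. Their logarithmic bound assumes in addition that $\phi$ is Lipschitz.

\begin{theorem}\label{thm:one}
Let $J_\phi$ be Lipschitz and satisfy \eqref{eq:nondeg}, and let $\phi$ be integrable under $q$ and $p$. Suppose that $\phi$ is Lipschitz or that $q$ has a finite second moment. Then some translation $F(z)=z+t$ satisfies $\MMD(F\#q,p)=0$. In particular, $N_K(0)\le1$.
\end{theorem}

Section \ref{app:one} contains the proof. Condition \eqref{eq:nondeg} gives $\phi$ a continuous right inverse. Averaging over $q$ perturbs it only sublinearly, so translations reach every possible mean feature vector.

\section{A Sharp Bound for Polynomial Kernels}\label{sec:poly}

In this section, we study $K_k(x,z)=(1+x^\top z)^k$. Its features are positive multiples of the monomials of degree at most $k$. Thus $N_k:=N_{K_k}(0)$ is the least depth at which a flow matches all moments of $p$ up to degree $k$. We begin with the quantity that governs $N_k$.

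\begin{definition}[Mountain-pass height]\label{def:h}
The extremal function of $S$ is
\[
V(x)=\sup\left\{\tfrac1n\log|P(x)|:\ n\ge1,\ P\in\cP_n,\ \|P\|_S\le1\right\},\qquad x\in\R^d.
\]
The mountain-pass height of $S$ is
\[
h=\inf\big\{v>0:\ S\text{ lies in one connected component of }\{x\in\R^d:V(x)<v\}\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(a)] $V$ is continuous, nonnegative, and zero exactly on $S$. It tends to infinity with $\|x\|$, and $e^{V(x)}\le C(1+\|x\|)$.
\item[(b)] If $P\in\cP_k$, then $|P|\le e^{kV}\|P\|_S$ on $\R^d$, and $|P(x)-P(y)|\le Ck^4\|P\|_S\|x-y\|$ for $x,y\in S$.
\item[(c)] $h$ is finite, and $h>0$ if and only if $S$ is disconnected.
\end{enumerate}
\end{lemma}

We state the lower bound in a form that will also serve for other kernels. Fix a closed ball $\cB$ centered at the origin. Choose it large enough to contain the $1$-neighborhood of $\{V\le h\}$, as well as a closed unit ball on which $V>1$. For $0<\kappa<1$, call a distribution $\mu$ \emph{$(k,\kappa)$-confined} if
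\begin{equation}\label{eq:confined}
\int_{\cB}P^2\,d\mu\le2e^{\kappa k}\|P\|_S^2\qquad\text{for all }P\in\cP_{\lfloor k/2\rfloor}.
\end{equation}

\begin{lemma}\label{lem:lower}
Fix $\kappa\in(0,1)$ and let $k_n\to\infty$. Let $\mu_n$ be the image of a standard Gaussian, in any dimension, under a Lipschitz map $G_n$ into $\R^d$. Suppose that $\mu_n$ is $(k_n,\kappa)$-confined and that $\mu_n\to p$ weakly.
\begin{enumerate}
\item[(a)] If $h>0$, then $\liminf_n\frac1{k_n}\log\Lip(G_n)\ge h-\kappa$.
\item[(b)] For large $n$, if $G_n\in\cF_N$ then $N\ge\frac12\log_2k_n-C$.
\end{enumerate}
\end{lemma}

The matching construction has two stages. The first cuts the Gaussian into small clusters joined by bridges, each of mass at most $\tau$. All bridges are stretched at the same time, so the cost of making them thin is paid only once.

\begin{lemma}\label{lem:beads}
Let $L\ge1$ and $\tau,\epsilon\in(0,1]$. Let $y_1,\dots,y_M\in\R^d$ satisfy $\|y_M-y_1\|\le L$ and $\|y_{i+1}-y_i\|\le L\,e_1^\top(y_{i+1}-y_i)$ for all $i<M$, where $e_1$ is the first coordinate vector. For $\zeta_1<\dots<\zeta_{M-1}$, define
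\begin{equation}\label{eq:A}
Y(t)=y_1+\sum_{i=1}^{M-1}\clip\left(\frac{t-\zeta_i}{\tau}\right)(y_{i+1}-y_i),\qquad A(z)=Y(z_1)+\epsilon z.
\end{equation}
Then $A$ is a composition of at most $\frac{\log(1/\tau)}{\log(3/2)}+C\log\frac{2L}{\epsilon}$ piecewise affine blocks, where $C$ is an absolute constant.
\end{lemma}

The second stage spreads a few fixed balls over all of $S$. It keeps the bridges inside a prescribed connected set $W$.

\begin{lemma}\label{lem:spread}
Let $W\supset U$ be bounded, open and connected. There are a convex set $W_0\subset W$ and balls $B(a_j,2r_0)\subset W_0$, $1\le j\le I$, with the following property. For each $\eta\in(0,\frac12]$, there is a residual flow $H$ with $O(\log\frac1\eta)$ blocks such that
\begin{enumerate}
\item[(a)] in each block, $f$ is $\frac14$-Lipschitz and vanishes outside $W$, so that $H(W)=W$;
\item[(b)] $H(B(a_j,2r_0))\subset U$ for every $j$;
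\item[(c)] every point of $S$ is within $\eta$ of a point of $H\big(\bigcup_jB(a_j,r_0)\big)$.
\end{enumerate}
\end{lemma}

Composing the two stages matches the moments approximately. Tuning the masses of the clusters removes the remaining error at no cost in depth.

\begin{lemma}\label{lem:match}
Let $W\supset U$ be bounded, open and connected, and suppose $V\le v$ on $W$. Then
\[
N_k\le\frac{v}{\log(3/2)}\,k+O(\log k).
\]
This bound is attained by blocks that are piecewise affine with finitely many pieces.
\end{lemma}

Optimizing over $W$ meets the lower bound.

\begin{theorem}\label{thm:poly}
For every regular target,
\[
\lim_{k\to\infty}\frac{N_k}{k}=\frac{h}{\log(3/2)}.
\]
The limit is positive if and only if $S$ is disconnected. If $U$ is connected, then $N_k=\Theta(\log k)$.
\end{theorem}

The proofs are in Sections \ref{app:V}--\ref{app:poly}. They have two further consequences. First, when $h>0$, the least Lipschitz constant of \emph{any} generator with Gaussian input that matches the moments up to degree $k$ is $e^{(h+o(1))k}$. Dropping invertibility or enlarging the latent space does not improve the exponent. Second, continuous piecewise affine maps with finitely many pieces are ReLU networks \citep{arora2018}. The theorem is therefore unchanged if each $f$ must be a finite ReLU network that is $\frac12$-Lipschitz as a function.

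For an example, let $S=([-1,-a]\cup[a,1])\times[-1,1]^{d-1}$ with $0<a<1$. The extremal function of the two intervals is their Green function, which on the gap is
\[
g(t)=\tfrac12\operatorname{arccosh}\frac{1+a^2-2t^2}{1-a^2},\qquad|t|\le a.
\]
Polynomials in $x_1$ alone show that $V(x)\ge g(x_1)$. Restricting polynomials to the first axis shows that equality holds on that axis. Hence $h=g(0)=\frac12\log\frac{1+a}{1-a}$. For $a=\frac15$, every regular target on $S$ has $N_k=(\frac12+o(1))k$, in every dimension.

\section{Sharp Bounds for Analytic Kernels}\label{sec:analytic}

In this section, we transfer \textbf{Theorem} \ref{thm:poly} to kernels that distinguish all distributions. The idea is that, at accuracy $\delta$, such a kernel sees moments only up to a certain degree.

\begin{definition}\label{def:order}
A kernel has order $\beta\ge1$ if $K(x,z)=\int e^{i\xi^\top(x-z)}\lambda(\xi)\,d\xi$ for an even function $\lambda$ and there are $c_1,C_1>0$ with
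\[
\lambda(\xi)\ge c_1e^{-C_1\|\xi\|^\beta},\qquad\int e^{c_1\|\xi\|^\beta}\lambda(\xi)\,d\xi<\infty.
\]
\end{definition}

Gaussian kernels of every bandwidth have order $2$. The inverse multiquadric kernels $(1+\|x-z\|^2)^{-s}$, $s>0$, have order $1$. Indeed, their spectral densities are positive, integrable, radially decreasing, and asymptotic to a multiple of $\|\xi\|^{s-(d+1)/2}e^{-\|\xi\|}$.

\begin{lemma}\label{lem:kernel}
Let $K$ have order $\beta$, let $\nu=2(1-1/\beta)$, and let $k\ge2$.
\begin{enumerate}
\item[(a)] If $k$ is even and $\mu$ has the same moments as $p$ up to degree $k$, then
\[
\MMD(\mu,p)^2\le\min\big(C^kk^{-\nu k},\,Ce^{-ck}\big).
\]
\item[(b)] For each $\kappa\in(0,1)$ there is $C_\kappa>1$, independent of $k$, such that every $\mu$ with $\MMD(\mu,p)^2\le C_\kappa^{-k}k^{-\nu k}$ is $(k,\kappa)$-confined.
\item[(c)] If $\MMD(\mu_n,p)\to0$, then $\mu_n\to p$ weakly.
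\end{enumerate}
\end{lemma}

When $\beta>1$, the same factor $k^{-\nu k}$ dominates in (a) and (b). The exact constant of \textbf{Theorem} \ref{thm:poly} therefore carries over.

\begin{theorem}\label{thm:analytic}
Let $p$ be regular and let $K$ have order $\beta$. The following hold as $\delta\to0$.
\begin{enumerate}
\item[(a)] If $\beta>1$, then
\[
N_K(\delta)=\left(\frac{\beta}{2(\beta-1)}\cdot\frac{h}{\log(3/2)}+o(1)\right)\frac{\log(1/\delta)}{\log\log(1/\delta)}.
\]
\item[(b)] If $\beta=1$ and $S$ is disconnected, then $N_K(\delta)=\Theta(\log\frac1\delta)$.
\item[(c)] If $U$ is connected, then $N_K(\delta)=\Theta(\log\log\frac1\delta)$ for every $\beta\ge1$.
\end{enumerate}
\end{theorem}

The proofs are in Sections \ref{app:kernel} and \ref{app:analytic}. For a Gaussian kernel, the theorem can be read as a statement about the least squared MMD at depth $N$. This error is $\exp(-e^{\Theta(N)})$ when $U$ is connected, and $\exp\big(-(\frac{\log(3/2)}{h}+o(1))N\log N\big)$ when $S$ is disconnected.

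\section{Conclusions}\label{sec:conclusion}

We have determined how far the logarithmic depth bound for residual flows in MMD can be improved. Under its original assumptions, one block is enough. For polynomial and Gaussian kernels, the leading term of the optimal depth is set by one number, the mountain-pass height of the support. Connected supports need exponentially fewer blocks than disconnected ones.

Several questions remain. We find only the order of the depth, and not its constant, for connected supports and for kernels of order $1$. Our results are asymptotic for a fixed target, and we have not tracked how the lower-order terms depend on the dimension. It would also be useful to know whether the same depths can be reached when the Lipschitz constraint is enforced by normalizing each weight matrix.

\begin{thebibliography}{99}

\bibitem[\'Alvarez-L\'opez et~al.(2026)]{alvarez2026}
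\'Alvarez-L\'opez, A., Cheng, J., Zhang, L., and Li, Q. (2026).
Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207.

\bibitem[Arora et~al.(2018)]{arora2018}
Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. (2018).
Understanding deep neural networks with rectified linear units. In {\em ICLR}.

\bibitem[Behrmann et~al.(2019)]{behrmann2019}
Behrmann, J., Grathwohl, W., Chen, R.~T.~Q., Duvenaud, D., and Jacobsen, J.-H. (2019).
Invertible residual networks. In {\em ICML}.

\bibitem[Bondarenko et~al.(2013)]{bondarenko2013}
Bondarenko, A., Radchenko, D., and Viazovska, M. (2013).
Optimal asymptotic bounds for spherical designs. {\em Annals of Mathematics}, 178:443--452.

\bibitem[Chen et~al.(2019)]{chen2019}
Chen, R.~T.~Q., Behrmann, J., Duvenaud, D., and Jacobsen, J.-H. (2019).
Residual flows for invertible generative modeling. In {\em NeurIPS}.

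\bibitem[Cheng et~al.(2026)]{cheng2026}
Cheng, J., Li, Q., Lin, T., and Shen, Z. (2026).
Deep learning and the rate of approximation by flows. arXiv:2603.15363.

\bibitem[Cornish et~al.(2020)]{cornish2020}
Cornish, R., Caterini, A.~L., Deligiannidis, G., and Doucet, A. (2020).
Relaxing bijectivity constraints with continuously indexed normalising flows. In {\em ICML}.

\bibitem[Gretton et~al.(2012)]{gretton2012}
Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B., and Smola, A. (2012).
A kernel two-sample test. {\em Journal of Machine Learning Research}, 13:723--773.

\bibitem[Iske and Sch\"onlieb(2026)]{iske2026}
Iske, M. and Sch\"onlieb, C.-B. (2026).
Expressivity of bi-Lipschitz normalizing flows: A score-based diffusion perspective. arXiv:2605.06172.

\bibitem[Klimek(1991)]{klimek1991}
Klimek, M. (1991). {\em Pluripotential Theory}. Oxford University Press.

\bibitem[Kong and Chaudhuri(2020)]{kong2020}
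Kong, Z. and Chaudhuri, K. (2020).
The expressive power of a class of normalizing flow models. In {\em AISTATS}.

\bibitem[Kong and Chaudhuri(2021)]{kong2021}
Kong, Z. and Chaudhuri, K. (2021).
Universal approximation of residual flows in maximum mean discrepancy. arXiv:2103.05793.

\bibitem[Lasserre et~al.(2022)]{lasserre2022}
Lasserre, J.~B., Pauwels, E., and Putinar, M. (2022).
{\em The Christoffel--Darboux Kernel for Data Analysis}. Cambridge University Press.

\bibitem[Ma et~al.(2024)]{ma2024}
Ma, Y., Wu, Y., and Yang, P. (2024).
On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

\bibitem[Maz'ya(2011)]{mazya2011}
Maz'ya, V. (2011). {\em Sobolev Spaces}, second edition. Springer.

\bibitem[Paw{\l}ucki and Ple\'sniak(1986)]{pawlucki1986}
Paw{\l}ucki, W. and Ple\'sniak, W. (1986).
Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. {\em Mathematische Annalen}, 275:467--480.

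\bibitem[Pisier(1986)]{pisier1986}
Pisier, G. (1986).
Probabilistic methods in the geometry of Banach spaces. In {\em Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer.

\bibitem[Rezende and Mohamed(2015)]{rezende2015}
Rezende, D. and Mohamed, S. (2015).
Variational inference with normalizing flows. In {\em ICML}.

\bibitem[Salmona et~al.(2022)]{salmona2022}
Salmona, A., De~Bortoli, V., Delon, J., and Desolneux, A. (2022).
Can push-forward generative models fit multimodal distributions? In {\em NeurIPS}.

\bibitem[Siciak(1962)]{siciak1962}
Siciak, J. (1962).
On some extremal functions and their applications in the theory of analytic functions of several complex variables. {\em Transactions of the AMS}, 105:322--357.

\bibitem[Tam et~al.(2026)]{tam2026}
Tam, E., Liu, Q., Engelhardt, B., and Bai, R. (2026).
Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.

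\bibitem[Tanielian et~al.(2020)]{tanielian2020}
Tanielian, U., Issenhuth, T., Dohmatob, E., and Mary, J. (2020).
Learning disconnected manifolds: a no GAN's land. In {\em ICML}.

\bibitem[Verine et~al.(2021)]{verine2021}
Verine, A., Negrevergne, B., Rossi, F., and Chevaleyre, Y. (2021).
On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232.

\bibitem[Yang et~al.(2022)]{yang2022}
Yang, Y., Li, Z., and Wang, Y. (2022).
On the capacity of deep generative networks for approximating distributions. {\em Neural Networks}, 145:144--154.

\end{thebibliography}

\newpage
\appendix

\section{Omitted Proofs}

We use three classical facts.

\emph{Brouwer's theorem.} Let $\mathcal C$ be a closed ball about $0$, for some norm $\|\cdot\|_*$, in a finite-dimensional inner product space $X$. If $\Xi:\mathcal C\to X$ is continuous and $\langle\Xi(y),y\rangle>0$ on $\partial\mathcal C$, then $\Xi$ has a zero. Otherwise, with $t$ the radius of $\mathcal C$, the map $y\mapsto-t\,\Xi(y)/\|\Xi(y)\|_*$ would have a fixed point on $\partial\mathcal C$, where the inner product would be negative.

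\emph{The inequalities of Chebyshev and Markov.} Let $Q$ be a real univariate polynomial of degree at most $n$ with $|Q|\le1$ on $[-1,1]$. Then $|Q(t)|\le(|t|+\sqrt{t^2-1})^n$ for real $|t|\ge1$, and $|Q'|\le n^2$ on $[-1,1]$.

\emph{The Gaussian $L^1$ Poincar\'e inequality} \citep{pisier1986}. If $Z,Z'$ are independent standard Gaussians in any dimension and $\varphi$ is a real Lipschitz function, then
\begin{equation}\label{eq:pisier}
\E|\varphi(Z)-\varphi(Z')|\le\sqrt{\pi/2}\;\E\|\nabla\varphi(Z)\|.
\end{equation}

The boundaries $\partial D_i$ in \textbf{Definition} \ref{def:regular} are nowhere dense. After replacing the balls $B(o_j,r)$ by smaller balls inside them, we may thus assume that $r\le1$, that the $o_j$ are distinct, and that no $o_j$ lies on any $\partial D_i$. We put $R=\max_{x\in S}\|x\|$.

\subsection{Proof of \textbf{Theorem} \ref{thm:one}}\label{app:one}
\begin{proof}
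For $y\in\R^{d_\phi}$, we lift the segment from $\phi(0)$ to $\phi(0)+y$, as in the proof of Hadamard's global inverse theorem. Consider
\[
\dot u=J_\phi(u)\big(J_\phi(u)^\top J_\phi(u)\big)^{-1}y,\qquad u(0)=0.
\]
The right side is locally Lipschitz in $(u,y)$, and by \eqref{eq:nondeg} its norm is at most $\|y\|/\sqrt b$. So $s(y):=u(1)$ exists and is continuous in $y$. Since $\frac{d}{dt}\phi(u)=J_\phi(u)^\top\dot u=y$,
\[
\phi(s(y))=\phi(0)+y,\qquad\|s(y)\|\le\|y\|/\sqrt b.
\]

Suppose first that $\phi$ is Lipschitz, and put $\Xi(y)=\E_{z\sim q}\phi(z+s(y))-\E_p\phi$. Grouping the terms in two ways gives
\[
\|\phi(z+t)-\phi(z)-\phi(t)+\phi(0)\|\le2\,\Lip(\phi)\min(\|z\|,\|t\|).
\]
Taking $t=s(y)$ and averaging, we get
\[
\|\Xi(y)-y-(\E_q\phi-\E_p\phi)\|\le2\,\Lip(\phi)\,\E_{z\sim q}\min\big(\|z\|,\|y\|/\sqrt b\big).
\]
By dominated convergence, the right side is $o(\|y\|)$ as $\|y\|\to\infty$.

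Suppose instead that $q$ has mean $\bar z$ and a finite second moment. Put $\Xi(y)=\E_{z\sim q}\phi(z-\bar z+s(y))-\E_p\phi$ and expand $\phi$ to first order at $s(y)$. The linear term has mean zero. The remainder is at most $C\|z-\bar z\|^2$, because $J_\phi$ is Lipschitz. Hence $\Xi(y)=y+O(1)$.

In both cases $\Xi$ is continuous, and $\Xi(y)^\top y>0$ on a large sphere. Brouwer's theorem gives a zero of $\Xi$, and hence the required translation. A translation is a block with constant $f$.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:V}}\label{app:V}
\begin{proof}
The choice $P=1$ gives $V\ge0$. The definition gives $V=0$ on $S$ and $|P|\le e^{kV}\|P\|_S$ for $P\in\cP_k$. Linear polynomials give $V(x)\ge\log(\|x\|/R)$. Chebyshev's inequality on the line through $o_1$ and $x$ gives $e^{V(x)}\le\max(1,2\|x-o_1\|/r)$. If $x\notin S$, take $m>\max_{y\in S}\|y-x\|^2$ and
\[
P(y)=\frac{m-\|y-x\|^2}{m-\dist(x,S)^2}.
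\]
Then $\|P\|_S\le1<P(x)$, so $V(x)>0$.

Next, let $0<\theta\le\frac14$, $x\in\overline{D_j}$ and $\|y-x\|\le\theta r$. For $s\in[\theta,1]$, star-shapedness gives
\[
(1-s)y+so_j=(1-s)x+s\left(o_j+\tfrac{1-s}{s}(y-x)\right)\in\overline{D_j}\subset S.
\]
The increasing affine map from $[\theta,1]$ onto $[-1,1]$ sends $0$ to $-\frac{1+\theta}{1-\theta}$. By Chebyshev's inequality, every $P\in\cP_n$ therefore satisfies
\begin{equation}\label{eq:near}
|P(y)|\le\left(\frac{1+\sqrt\theta}{1-\sqrt\theta}\right)^n\|P\|_S\le e^{3n\sqrt\theta}\|P\|_S\qquad\text{if }\dist(y,S)\le\theta r.
\end{equation}
For $\|u\|\le\theta r$, this says $\|P(\cdot+u)\|_S\le e^{3n\sqrt\theta}\|P\|_S$. Hence $V(x+u)\le V(x)+3\sqrt\theta$ for all $x\in\R^d$, and $V$ is continuous. This proves (a).

Now take $n=k$ and $\theta=1/(4k^2)$ in \eqref{eq:near}. Then $|P|\le e^{3/2}\|P\|_S$ on the closed ball of radius $r/(4k^2)$ about any $x\in S$. If $y$ lies in this ball, Markov's inequality on the diameter through $y$ gives the Lipschitz bound in (b). For all other $y\in S$, it follows from $|P(x)-P(y)|\le2\|P\|_S$.

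Finally, $V$ is bounded on the convex hull of $S$, so $h<\infty$. If $S$ is connected, then $h=0$. Otherwise, split $S$ into nonempty compact sets $S_0,S_1$ at distance $2t>0$. Every connected set containing $S$ meets the compact set $\{\dist(\cdot,S_0)=t\}$. This set misses $S$, so $V$ has a positive minimum on it. Thus $h>0$.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:lower}}
\begin{proof}
Write $k=k_n$. We first show that, for fixed $u>0$ and a fixed compact set $\Gamma\subset\cB\cap\{V>u\}$,
\begin{equation}\label{eq:smallmass}
\mu_n(\Gamma)\le Ce^{-(u-\kappa)k}.
\end{equation}
For $x\in\Gamma$, choose $m\ge1$ and $Q\in\cP_m$ with $\|Q\|_S\le1$ and $|Q|>e^{mu}$ on a neighborhood $O_x$ of $x$. The polynomial $P=Q^{\lfloor k/(2m)\rfloor}$ lies in $\cP_{\lfloor k/2\rfloor}$, and $P^2\ge e^{(k-2m)u}$ on $O_x$. By \eqref{eq:confined},
\[
\mu_n(O_x\cap\Gamma)\le2e^{2mu}e^{-(u-\kappa)k}.
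\]
Finitely many of the $O_x$ cover $\Gamma$, and they do not depend on $n$. This proves \eqref{eq:smallmass}.

(a) Fix $0<u<v<h$. By the definition of $h$, the open set $\{V<v\}$ is a disjoint union of two open sets $O_0,O_1$ that both meet $S$. The sets $X_i=O_i\cap\{V\le u\}$ partition the compact set $\{V\le u\}$ into relatively open parts, so they are compact. Each $X_i$ contains the open set $O_i\cap\{V<u\}$, which has positive $p$-mass. By weak convergence, there is $w>0$ with $\mu_n(X_0),\mu_n(X_1)\ge w$ for large $n$.

Let $\ell=\min(1,\dist(X_0,X_1))>0$, and define
\[
\Gamma=\left\{x:\tfrac\ell3\le\dist(x,X_0)\le\tfrac{2\ell}3\right\},\qquad\chi(x)=\clip\left(\tfrac3\ell\dist(x,X_0)-1\right).
\]
The compact set $\Gamma$ lies in $\cB$ and misses $X_0\cup X_1$, so \eqref{eq:smallmass} applies to it. The function $\chi$ equals $0$ on $X_0$, equals $1$ on $X_1$, and is locally constant outside $\Gamma$. Applying \eqref{eq:pisier} to $\chi\circ G_n$ gives
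\[
2w^2\le\sqrt{\pi/2}\cdot\frac3\ell\,\Lip(G_n)\,\mu_n(\Gamma)\le C\,\Lip(G_n)\,e^{-(u-\kappa)k}.
\]
Hence $\liminf_n\frac1{k_n}\log\Lip(G_n)\ge u-\kappa$. Now let $u$ increase to $h$.

(b) Let $\Gamma\subset\cB$ be a closed unit ball on which $V>1$, and let $x_*$ be its center. Fix $R_0$ with $\gamma(B(0,R_0))\ge\frac12$. For large $n$ we have $\mu_n(\cB)\ge\frac34$, so some $z_0\in B(0,R_0)$ has $G_n(z_0)\in\cB$. By \eqref{eq:bilip}, the point $z_*=G_n^{-1}(x_*)$ satisfies
\[
\|z_*\|\le R_0+2^N\|x_*-G_n(z_0)\|\le C2^N,
\]
and $G_n$ maps $B(z_*,(2/3)^N)$ into $\Gamma$. Bounding the Gaussian density from below on this ball gives $\mu_n(\Gamma)\ge\exp(-C4^N)$. Comparing with \eqref{eq:smallmass} for $u=1$ yields $4^N\ge ck$ for large $n$.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:beads}}
\begin{proof}
Write $z=(z_1,z_\perp)$ and $Y=(Y_1,Y_\perp)$. The second components are absent if $d=1$. The map $T(t)=Y_1(t)+\epsilon t$ is piecewise affine, with slopes in $[\epsilon,2L/\tau]$. Put
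\[
n=\left\lceil\max\left(\log_{3/2}\tfrac{2L}{\tau},\ \log_2\tfrac1\epsilon\right)\right\rceil,
\]
and for $0\le m\le n$ define
\[
T_m(t)=\frac mnT(0)+\int_0^tT'(s)^{m/n}\,ds,\qquad A_m(z)=\big(T_m(z_1),\ \epsilon^{m/n}z_\perp\big).
\]
Then $A_0=\Id$. The map $A_m\circ A_{m-1}^{-1}$ acts on each coordinate separately. Its slopes are values of $(T')^{1/n}$ or equal $\epsilon^{1/n}$, so they lie in $[\frac12,\frac32]$. It is therefore a piecewise affine block, and $A_n(z)=(T(z_1),\epsilon z_\perp)$ takes $n$ blocks.

We have $A=\Sigma_g\circ A_n$, where $\Sigma_g(x)=(x_1,x_\perp+g(x_1))$ and $g=Y_\perp\circ T^{-1}$. Applying the hypothesis to each term of \eqref{eq:A} gives $\|Y_\perp'\|\le LY_1'\le LT'$ almost everywhere. Hence $\Lip(g)\le L$. With $E_s(x)=(x_1,sx_\perp)$,
\[
\Sigma_g=E_{2L}\circ\Sigma_{g/(2L)}\circ E_{1/(2L)}.
\]
The middle map is one piecewise affine block. The outer maps take $\lceil\log_{3/2}2L\rceil$ and $\lceil\log_22L\rceil$ linear blocks. Adding the counts proves the lemma.
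\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:spread}}
\begin{proof}
Let $\Phi^t$ be the flow of a $\Lambda$-Lipschitz vector field. Gr\"onwall's inequality gives $\Lip(\Phi^t-\Id)\le e^{\Lambda|t|}-1$. So $\Phi^t$ and its inverse are each compositions of $\lceil\Lambda|t|/\log\frac54\rceil$ blocks with $\frac14$-Lipschitz $f$. If the field vanishes outside $W$, so does each $f$. We build $H$ from such flows, which gives (a).

\emph{Step 1: a fixed map.} We find an open convex set $W_0\subset W$, points $a_j\in W_0$, and a finite composition $\Psi$ of such flows with $\Psi(a_j)=o_j$ for all $j$.

If $d=1$, then $W$ is an interval, and we take $W_0=W$, $a_j=o_j$ and $\Psi=\Id$. If $d\ge2$, take a ball $W_0\subset W$ and distinct points $a_j\in W_0\setminus\{o_1,\dots,o_I\}$. We move these points one at a time. Removing finitely many points leaves $W$ connected, so a polygonal path in $W$ joins $a_j$ to $o_j$ and avoids the current positions of the other points. To traverse a segment $[x,y]$ of this path, use the time-one flow of the field $\chi\cdot(y-x)$. Here $\chi$ is a Lipschitz function that equals $1$ on the segment, and vanishes outside $W$ and at the other points.

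Choose $r_0>0$ so that $B(a_j,2r_0)\subset W_0$ and $\Psi(B(a_j,2r_0))\subset U$ for all $j$. None of these choices depends on $\eta$.

\emph{Step 2: points away from the boundaries.} Call $x$ \emph{$t$-clear} if, for each $j$, the ball $B(x,t)$ is contained in $D_j$ or is disjoint from it. We claim that every $x\in S$ is within $\eta$ of a $c\eta$-clear point of $U$, for a constant $c>0$.

Put $\Delta=1+\operatorname{diam}U$. If $y\in D_j$ and $t\le1$, then $D_j\cap B(y,t)$ contains the ball $(1-\frac t\Delta)y+\frac t\Delta B(o_j,r)$. So every ball $B(x,t)$ with $t\le1$ contains a ball of radius $rt/(2\Delta)$ of one of two kinds. If $B(x,t/2)$ meets $D_j$, the smaller ball can be taken inside $D_j$. Otherwise it can be taken disjoint from $D_j$. Apply this to $B(x,\eta)$, starting with an index $j$ for which $x\in\overline{D_j}$, and then to the successive smaller balls with each remaining index. The center of the last ball proves the claim, with $c=(r/(2\Delta))^I$.

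\emph{Step 3: gathering the clear points.} Choose $r_1\in(0,r]$ so that each $o_j$ is $2r_1$-clear and $B(o_j,r_1)\subset\Psi(B(a_j,r_0))$. Put $O=\bigcup_jB(o_j,r_1)$ and $t=\min(c\eta,r_1)$. Every point of $O$ is $t$-clear. Consider the Lipschitz vector field
\[
x\longmapsto\dist(x,\R^d\setminus D_j)\,(o_j-x),
\]
which vanishes outside $D_j$. The trajectory of a $t$-clear point $x\in D_j$ has the form $(1-s)x+so_j$, where $s$ starts at $0$. Since $(1-s)B(x,t)+sB(o_j,r)\subset D_j$,
\[
\dot s\ge\big((1-s)t+sr\big)(1-s).
\]
While $s\le\frac12$, this gives $\dot s\ge t/4+rs/2$, so $s$ reaches $\frac12$ by time $\frac2r\log(1+r/t)$. Afterwards $\dot s\ge r(1-s)/2$. After a further time $\frac2r\log(\Delta/r_1)$, the trajectory is in $B(o_j,r_1)$ and stays there.

Let $\Phi_j$ be the flow for the sum of these two times, which is $O(\log\frac1\eta)$. It fixes all points outside $D_j$ and sends the $t$-clear points of $D_j$ into $O$. In particular, $\Phi_j(O)\subset O$. Put $\Phi=\Phi_I\circ\dots\circ\Phi_1$. A $t$-clear point $x\in U$ is fixed until the first index $j$ with $x\in D_j$, and lies in $O$ from then on. Thus $\Phi(x)\in O$.

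Define $H=\Phi^{-1}\circ\Psi$. It has $O(\log\frac1\eta)$ blocks. The bijection $\Phi$ fixes the complement of $U$ pointwise, so $\Phi^{-1}(U)=U$, which gives (b). The set $H(\bigcup_jB(a_j,r_0))$ contains $\Phi^{-1}(O)$, and hence every $t$-clear point of $U$. Step 2 now gives (c).
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:match}}
\begin{proof}
Since $N_k$ is nondecreasing, we may assume that $k$ is large. Put $\eta=k^{-4\alpha-5}$.

\emph{Step 1: the clusters.} Let $x_1,\dots,x_M$ be a maximal $\eta$-separated subset of $S$, so that $M\le C\eta^{-d}$. Partition $S$ into Borel cells by assigning each point to a nearest $x_i$. The $i$th cell lies within $\eta$ of $x_i$ and contains $S\cap B(x_i,\eta/2)$. Its $p$-mass $w_i$ is therefore positive.

Take $W_0$, $a_j$, $r_0$ and $H$ from \textbf{Lemma} \ref{lem:spread}. We have $1\le\Lip(H)\le k^{O(1)}$ by part (a) of that lemma and \eqref{eq:bilip}. Put $\rho=\eta/\Lip(H)$, so that $2\rho\le r_0$ for large $k$. Choose $y_i^0\in\bigcup_jB(a_j,r_0)$ with $\|H(y_i^0)-x_i\|\le\eta$. Relabel so that the first coordinates of the $y_i^0$ are nondecreasing, and set $y_i=y_i^0+(i\rho/M)e_1$. If $\|y-y_i\|\le\rho$, then $\|y-y_i^0\|\le2\rho$. Hence
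\begin{equation}\label{eq:cluster}
\|y-y_i\|\le\rho\quad\Longrightarrow\quad y\in W_0,\quad H(y)\in U,\quad\|H(y)-x_i\|\le3\eta.
\end{equation}
The first coordinates of the $y_i$ increase in steps of at least $\rho/M$. So the hypotheses of \textbf{Lemma} \ref{lem:beads} hold with $L=CM/\rho=k^{O(1)}$. We choose
\[
\epsilon=\rho/k,\qquad\tau=\eta e^{-kv}/M.
\]

\emph{Step 2: a family of flows.} Since $S$ has interior points, $\|\cdot\|_S$ is a norm on $\cP_k$. Define
\[
\mathcal Q=\Big\{P\in\cP_k:\sum_iw_iP(x_i)=0\Big\},\qquad\mathcal C=\big\{P\in\mathcal Q:\|P\|_S\le\tfrac12\big\}.
\]
For $P\in\mathcal C$, the numbers $w_i(P)=w_i(1+P(x_i))$ are positive and sum to $1$. Choose $-\infty=\zeta_0<\zeta_1<\dots<\zeta_M=\infty$ so that the interval from $\zeta_{i-1}$ to $\zeta_i$ has standard Gaussian mass $w_i(P)$. Let $A_P$ be the map \eqref{eq:A} with these thresholds, and put
\[
F_P=H\circ A_P,\qquad\mu_P=F_P\#\gamma.
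\]
By \textbf{Lemmas} \ref{lem:beads} and \ref{lem:spread}, every $F_P$ has at most $\frac{vk}{\log(3/2)}+O(\log k)$ blocks.

The coefficients $\clip((t-\zeta_i)/\tau)$ lie in $[0,1]$ and are nonincreasing in $i$. So $Y(t)$ is always a convex combination of the $y_i$. Also, $H$ moves points by at most $\operatorname{diam}W$. It follows that
\begin{equation}\label{eq:growth}
\|F_P(z)\|\le C+\|z\|.
\end{equation}

\emph{Step 3: approximate moments.} We claim that, for all $P\in\mathcal C$ and all $Q\in\cP_k$ with $\|Q\|_S\le1$,
\begin{equation}\label{eq:approx}
\Big|\int Q\,d\mu_P-\sum_iw_i(P)Q(x_i)\Big|\le Ck^4\eta.
\end{equation}
Let $i(z)$ be the index with $\zeta_{i-1}<z_1\le\zeta_i$. The left side is at most $\int|Q(F_P(z))-Q(x_{i(z)})|\,d\gamma(z)$. Put $E=\bigcup_{i=1}^{M-1}[\zeta_i,\zeta_i+\tau]$, and split the integral into three parts.
\begin{itemize}
\item \emph{Clusters: $\|z\|\le k$ and $z_1\notin E$.} Here $A_P(z)=y_{i(z)}+\epsilon z$ and $\|\epsilon z\|\le\rho$. By \eqref{eq:cluster} and \textbf{Lemma} \ref{lem:V}(b), the integrand is at most $Ck^4\eta$.
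\item \emph{Bridges: $\|z\|\le k$ and $z_1\in E$.} Here $A_P(z)$ is a convex combination of the points $y_i+\epsilon z\in W_0$. Hence $F_P(z)\in H(W_0)\subset W$, and $|Q(F_P(z))|\le e^{kv}$. This region has Gaussian mass at most $M\tau$, so it contributes at most $M\tau(e^{kv}+1)\le2\eta$.
\item \emph{Tail: $\|z\|>k$.} By \eqref{eq:growth} and \textbf{Lemma} \ref{lem:V}, the integrand is at most $1+(C\|z\|)^k$, which is at most $e^{\|z\|^2/8}$ for large $k$. The contribution is at most $e^{-k^2/8}\int e^{\|z\|^2/4}\,d\gamma=2^{d/2}e^{-k^2/8}\le\eta$.
\end{itemize}
This proves \eqref{eq:approx}.

\emph{Step 4: exact moments.} Let $P\in\mathcal Q$ with $\|P\|_S=\frac12$. By \textbf{Lemma} \ref{lem:V}(b), both $P$ and $P^2$ vary by at most $Ck^4\eta$ on each cell. Taking $Q=P$ in \eqref{eq:approx} therefore gives
\[
\int P\,d\mu_P\ge\sum_iw_i\big(P(x_i)+P(x_i)^2\big)-Ck^4\eta\ge\int(P+P^2)\,dp-Ck^4\eta.
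\]
Let $x_*\in S$ satisfy $|P(x_*)|=\frac12$. The same lemma gives $|P|\ge\frac14$ on $S\cap B(x_*,ck^{-4})$. By \textbf{Definition} \ref{def:regular}(ii), $\int P^2\,dp\ge ck^{-4\alpha}$. For large $k$, we conclude that
\begin{equation}\label{eq:outward}
\int P\,d(\mu_P-p)\ge ck^{-4\alpha}-Ck^{-4\alpha-1}>0\qquad\text{for all }P\in\partial\mathcal C.
\end{equation}
Fix any inner product on $\mathcal Q$, and define $\Xi:\mathcal C\to\mathcal Q$ by
\[
\langle\Xi(P),Q\rangle=\int Q\,d(\mu_P-p)\qquad\text{for all }Q\in\mathcal Q.
\]
The thresholds $\zeta_1,\dots,\zeta_{M-1}$ depend continuously on $P$. By \eqref{eq:growth} and dominated convergence, so does $\Xi(P)$. By \eqref{eq:outward} and Brouwer's theorem, $\Xi(P)=0$ for some $P\in\mathcal C$. Every element of $\cP_k$ is a constant plus an element of $\mathcal Q$. Hence $\mu_P$ and $p$ have the same moments up to degree $k$.

\emph{Step 5: piecewise affine blocks.} The blocks of $A_P$ are already piecewise affine. In each block of $H$, the function $f$ is $\frac14$-Lipschitz and compactly supported. Mollify it, and then interpolate on a fine uniform triangulation. This approximates $f$ uniformly, as closely as we wish, by compactly supported $\frac12$-Lipschitz functions with finitely many affine pieces. The resulting flows converge uniformly to $H$. For fixed $k$, \eqref{eq:growth} shows that the left side of \eqref{eq:outward} then converges uniformly in $P$. It stays positive on $\partial\mathcal C$ for a close enough approximation, and the fixed-point argument applies again.
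\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:poly}}\label{app:poly}
\begin{proof}
For $v>h$, let $W$ be the component of $\{V<v\}$ that contains $S$. It is bounded and open by \textbf{Lemma} \ref{lem:V}(a). \textbf{Lemma} \ref{lem:match} gives $\limsup_kN_k/k\le v/\log(3/2)$, and we let $v$ decrease to $h$. If $U$ is connected, we may take $W=U$ and $v=0$, which gives $N_k=O(\log k)$.

Conversely, let $F_k\in\cF_{N_k}$ match the moments of $p$ up to degree $k$, and put $\mu_k=F_k\#\gamma$. A compactly supported distribution is determined by its moments, so $\mu_k\to p$ weakly by the method of moments. For $P\in\cP_{\lfloor k/2\rfloor}$,
\[
\int P^2\,d\mu_k=\int P^2\,dp\le\|P\|_S^2.
\]
Thus $\mu_k$ is $(k,\kappa)$-confined for every $\kappa\in(0,1)$. If $h>0$, then \textbf{Lemma} \ref{lem:lower}(a) and \eqref{eq:bilip} give $\liminf_kN_k/k\ge(h-\kappa)/\log(3/2)$, and we let $\kappa\to0$. If $h=0$, the required lower bound on $N_k/k$ is trivial. \textbf{Lemma} \ref{lem:lower}(b) gives $N_k=\Omega(\log k)$ in all cases. The criterion for a positive limit is \textbf{Lemma} \ref{lem:V}(c).
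\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:kernel}}\label{app:kernel}
\begin{proof}
Let $\hat\mu$ and $\hat p$ be the characteristic functions, so that $\MMD(\mu,p)^2=\int|\hat\mu-\hat p|^2\lambda$. Let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g(\xi)=\int e^{-i\xi^\top x}g(x)\,dx$. Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dual}
\Big|\int g\,d(\mu-p)\Big|^2\le\MMD(\mu,p)^2\int\frac{|\hat g|^2}{\lambda}.
\end{equation}

(a) Expand $e^{i\xi^\top x}$ to degree $k-1$. The remainder has modulus at most $(\xi^\top x)^k/k!$, because $k$ is even. This polynomial has the same integral under $\mu$ as under $p$. Hence
\[
|\hat\mu(\xi)-\hat p(\xi)|\le\frac{2(R\|\xi\|)^k}{k!}\le2\left(\frac{eR\|\xi\|}{k}\right)^k.
\]
The inequality $\|\xi\|^{2k}\le\big(\frac{2k}{c_1\beta}\big)^{2k/\beta}e^{c_1\|\xi\|^\beta}$ now gives $\MMD(\mu,p)^2\le C^kk^{-2k+2k/\beta}$, which is the first bound. For the second, note that $|\hat\mu-\hat p|\le2^{1-k}$ when $\|\xi\|\le k/(2eR)$. On the remaining frequencies, $|\hat\mu-\hat p|\le2$ and the integral of $\lambda$ is at most $Ce^{-ck}$.

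(b) Let $R_{\cB}\ge1$ be the radius of $\cB$. Define
\[
s=\frac{\sqrt\kappa}{R_{\cB}}\,k^{1/\beta-1}\le1,\qquad\omega(x)=\prod_{i=1}^d\left(\frac{\sin(sx_i)}{sx_i}\right)^{2k}.
\]
We have $0\le\omega\le1$. Since $\frac{\sin t}{t}\ge e^{-t^2/2}$ for $|t|\le1$, we also have $\omega(x)\ge e^{-ks^2\|x\|^2}\ge e^{-\kappa k}$ on $\cB$.

Let $P\in\cP_{\lfloor k/2\rfloor}$ with $\|P\|_S=1$, and put $g=P^2\omega\ge0$. \textbf{Lemma} \ref{lem:V} gives $P(x)^2\le(C(1+\|x\|))^k$. Moreover, $1+\|x\|\le s^{-1}\prod_i(1+s|x_i|)$ and $|\frac{\sin t}{t}|\le\frac{2}{1+|t|}$. Since $k\ge2$, we obtain
\[
g(x)\le(C/s)^k\prod_{i=1}^d(1+s|x_i|)^{-k},\qquad|\hat g|\le\int g\le(C/s)^{k+d}.
\]
The transform $\hat\omega$ is supported in $[-2ks,2ks]^d$. So is $\hat g$, because multiplying $\omega$ by a polynomial applies a differential operator to $\hat\omega$. On this cube $\lambda\ge c_1e^{-Ck}$, since $(ks)^\beta\le k$. Therefore
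\[
\int\frac{|\hat g|^2}{\lambda}\le(C/s)^{2k+2d}\,(4ks)^d\,c_1^{-1}e^{Ck}\le C_\kappa^kk^{\nu k}
\]
for a suitable $C_\kappa>1$. Under the hypothesis of (b), \eqref{eq:dual} gives $\int g\,d\mu\le\int g\,dp+1\le2$. The lower bound on $\omega$ then yields $\int_{\cB}P^2\,d\mu\le2e^{\kappa k}$.

(c) By \eqref{eq:dual}, $\int g\,d\mu_n\to\int g\,dp$ for every Schwartz function $g$ with compactly supported Fourier transform. These functions are uniformly dense among the continuous functions that vanish at infinity. So $\mu_n\to p$ vaguely. Since all these measures are probability measures, the convergence is weak.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:analytic}}\label{app:analytic}
\begin{proof}
Put $m_0=\MMD(\gamma,p)^2$. It is positive because $\lambda>0$ and $\gamma\ne p$. Fix $\kappa\in(0,1)$, and let $\delta$ be small. Let $k_+$ be the least even $k\ge2$ for which the bound in \textbf{Lemma} \ref{lem:kernel}(a) is at most $\delta m_0$. Let $k_-$ be the largest $k$ with $\delta m_0\le C_\kappa^{-k}k^{-\nu k}$. Taking logarithms shows that
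\begin{equation}\label{eq:kpm}
k_\pm=\left(\frac1\nu+o(1)\right)\frac{\log(1/\delta)}{\log\log(1/\delta)}\quad\text{if }\beta>1,\qquad k_\pm=\Theta\left(\log\frac1\delta\right)\quad\text{if }\beta=1.
\end{equation}

A flow that matches the moments up to degree $k_+$ achieves \eqref{eq:goal}. By \textbf{Theorem} \ref{thm:poly},
\begin{equation}\label{eq:up}
N_K(\delta)\le N_{k_+}=\left(\frac{h}{\log(3/2)}+o(1)\right)k_+,
\end{equation}
and $N_K(\delta)=O(\log k_+)$ if $U$ is connected.

Conversely, take any sequence $\delta\to0$, together with flows of depth $N_K(\delta)$ that achieve \eqref{eq:goal}. By \textbf{Lemma} \ref{lem:kernel}(b,c), the images of $\gamma$ under these flows are $(k_-,\kappa)$-confined and converge weakly to $p$. \textbf{Lemma} \ref{lem:lower} and \eqref{eq:bilip} give
\begin{equation}\label{eq:down}
N_K(\delta)\ge\left(\frac{h-\kappa}{\log(3/2)}-o(1)\right)k_-,\qquad N_K(\delta)\ge\frac12\log_2k_--C,
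\end{equation}
where the first inequality is trivial if $h=0$.

For (a), combine \eqref{eq:kpm}, \eqref{eq:up} and \eqref{eq:down}, let $\kappa\to0$, and use $\frac1\nu=\frac{\beta}{2(\beta-1)}$. For (b), we have $h>0$, and the same three displays apply with any fixed $\kappa<\min(1,h)$. For (c), use the logarithmic upper and lower bounds, and note that $\log k_\pm=(1+o(1))\log\log\frac1\delta$ for every $\beta\ge1$.
\end{proof}

\end{document}
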